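# Orthogonal Eigenbases of Nearly Minimum Size for Johnson Graphs $J(n,k)$ with $k$ Fixed

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that for every fixed $k\ge1$, the sparsest real orthogonal eigenbasis of the Johnson graph $J(n,k)$ has $\binom nk(\log n)^{1+o(1)}$ nonzero entries. A basis meeting this bound can be listed in $\binom nk(\log n)^{1+o(1)}$ operations of exact real arithmetic with square roots. Products of Haar vectors give $O(\binom nk\log^k n)$ entries, but the true exponent of the logarithm does not grow with $k$. For fixed $k\ge2$, we also show that an orthogonal eigenbasis with at most $\Theta$ vectors nonzero at each vertex has $\Omega(\binom nk(\log n/\log\Theta)^2)$ nonzero entries. The sparsest bases are therefore very unevenly spread over the vertices.

## 1 Introduction

Two $k$-subsets of $[n]=\{1,\dots,n\}$ are adjacent in the Johnson graph $J(n,k)$ when they share $k-1$ elements. We assume $1\le k\le n/2$ and write $N=\binom nk$. The eigenspaces of this graph underlie the spectral analysis of data on subsets [5]. In this work we ask how quickly an orthogonal basis of eigenvectors can be written down.

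Srinivasan [11] and Filmus [6] describe an explicit orthogonal eigenbasis. Abascal, Bah, Banuelos, Uminsky and Vasquez [1] generate it in $O(k^2N^2)$ exact operations, and we know of no faster published method for listing an orthogonal eigenbasis. Iglesias and Natale [8] apply the corresponding change of basis in $O(nN)$ operations, without listing the vectors.

An algorithm may choose its basis and print only the nonzero entries, so the obstruction is sparsity. Vorob'ev, Mogilnykh and Valyuzhenich [12] find the smallest support of a single eigenvector for large $n$. Their vectors give a non-orthogonal eigenbasis with $O_k(N)$ entries, so any superlinear lower bound has to use orthogonality. For $k=1$, Cheon and Shader [4] show that Haar matrices, with $n\log_2 n+O(n)$ entries, are the sparsest possible.

For every fixed $k$, we prove that the minimum number of nonzero entries in a real orthogonal eigenbasis lies between

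$$N\log_2(n-k+1)\qquad\text{and}\qquad N\log n\cdot\exp\!\Big(\sqrt{\log\log n}\,(\log\log\log n)^{O(1)}\Big).$$

The upper bound, Theorem 4, is our main result. It also bounds the running time in exact real arithmetic with square roots. The lower bound, Theorem 1, is a short application of an argument of Hansel [7]. Theorem 2 explains why the construction is indirect: for fixed $k\ge2$, a basis with polylogarithmically many vectors nonzero at each vertex needs $N(\log n)^{2-o(1)}$ entries.

The construction borrows the derandomized squaring of Rozenman and Vadhan [10], the idea of certifying a spectral gap by a sum of squares (see Ozawa [9]), commutator words in the style of Solovay and Kitaev, Naimark's dilation, and Clebsch–Gordan coupling.

## 2 Sparse Orthogonal Bases for Johnson Graphs

All vectors are real.

**Definition 2.1.** The *size* of a basis is its total number of nonzero entries. The *load* of a vertex is the number of basis vectors that are nonzero there.

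**Definition 2.2.** Let $H_d(X)$ be the space of functions on the $d$-subsets of $X$ whose sum over the supersets of each $(d-1)$-set is zero. We put $H_0(X)=\mathbb R$.

We use the following standard facts [3]. The spaces $H_d(X)$ with $2d\le|X|$ are pairwise non-isomorphic, absolutely irreducible representations of the symmetric group on $X$, and the others are zero. The eigenspaces of $J(|X|,j)$ are the images of $H_d(X)$, for $d\le\min(j,|X|-j)$, under the maps
$$(U_{d,j}f)(S)=\sum_{T\subseteq S,\ |T|=d}f(T).$$
By Schur's lemma each of these maps is a multiple of an isometry. We write $M_d$ for the $d$-th eigenspace of $J(n,k)$, so $M_k=H_k([n])$.

Let $P$ be the orthogonal projection onto $M_k$. By symmetry, $P(S,T)$ depends only on $|S\setminus T|$. The zero-sum conditions show that its values at distances $0,1,2$ are
$$\kappa,\qquad-\frac{\kappa}{n-k},\qquad\frac{2\kappa}{(n-k)(n-k-1)},\qquad\text{where }\kappa=\frac{\dim M_k}{N}\ge\frac1{k+1}.$$

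### 2.1 Example for $J(4,2)$

The basis of $M_1$ tabulated in [1] has size $16$. The three vectors $e_{12}-e_{34}$, $e_{13}-e_{24}$, $e_{14}-e_{23}$ form an orthogonal basis of the same space, of size $6$.

### 2.2 Lower Bounds

**Theorem 1.** *For $1\le k\le n/2$, every orthogonal basis of $M_k$ has size at least $N\log_2(n-k+1)$.*

*Proof.* Normalize the basis, so that $P=\sum_v vv^T$, and let $d(S)$ be the load of $S$. Give each $v$ an independent random sign. The event that all nonzero values at $S$ become positive has probability $2^{-d(S)}$.

If $S$ and $T$ are adjacent then $P(S,T)<0$, so $v(S)v(T)<0$ for some $v$, and the two events are disjoint. Hence $\sum 2^{-d(S)}\le1$ over the $n-k+1$ supersets of any $(k-1)$-set. By convexity their average load is at least $\log_2(n-k+1)$. Now average over all $(k-1)$-sets. ∎

**Theorem 2.** *For each $k\ge2$ there is $c_k>0$ such that every orthogonal basis of $M_k$ with all loads at most $\Theta$, where $\Theta\ge2$, has size at least $c_kN(\log n/\log\Theta)^2$.*

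*Proof.* By Theorem 1 we may assume that $\ln\Theta$ is at most a small constant times $\ln n$. Normalize the basis, fix a $(k-2)$-set $Z$, and put $n'=n-k+2$.

For an ordered pair $p=(x,y)$ of distinct elements outside $Z$, write $v(p)=v(Z\cup\{x,y\})$. With zeros on the diagonal, this is a symmetric matrix with zero row sums. Discard the $v$ for which it vanishes. Let $t_v$ be its number of nonzero entries, and let $\pi_v(z)$ be the fraction of them in row $z$. Define
$$\nu_p(z)=\mathbf 1[z\in p]+\sum_{v:\,v(p)\ne0}\pi_v(z),\qquad \phi(p,z)=\ln(1+n\nu_p(z)).$$
The total mass of $\nu_p$ is at most $\Theta+2$. So $\phi(p,z)=\ln n+O(\ln\Theta)$ for $z\in p$, and by concavity the average of $\phi(p,z)$ over $z$ is $O(\ln\Theta)$.

With $p=(x,y)$ and $q=(x',y')$, consider
$$\Sigma=\sum_{p,q}\sum_v v(p)v(q)\,\phi(p,x')\phi(q,y).$$
The sum of $v(p)v(q)$ over $v$ is an entry of $P$. In units of $\kappa n'(n'-1)$, and up to errors $O(\ln n\ln\Theta)$, the contributions are as follows.

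- Pairs that are equal as sets give $2\ln^2n$.
- Pairs whose only coincidence is $x'=y$ give $-\ln^2 n$.
- The other three ways to share one element give $0$, since one factor $\phi$ is averaged over its second argument.
- Disjoint pairs give a nonnegative amount.

Thus $\Sigma\ge\frac12\kappa n'(n'-1)\ln^2n$.

For an upper bound, put $\gamma_v(z)=\ln(1+n\pi_v(z))$ and $\varepsilon_v(p,z)=\phi(p,z)-\gamma_v(z)$. Then
$$\phi(p,x')\phi(q,y)=\gamma_v(x')\phi(q,y)+\varepsilon_v(p,x')\gamma_v(y)+\varepsilon_v(p,x')\varepsilon_v(q,y).$$
The first term does not involve $x$ and the second does not involve $y'$. Both therefore vanish when summed against $v(p)v(q)$.

If $v(p)\neq0$ and $\pi_v(z)>0$, then $1\le e^{\varepsilon_v(p,z)}\le\nu_p(z)/\pi_v(z)$. Concavity of $s\mapsto\ln^2(e+s)$ gives $\sum_z\pi_v(z)\varepsilon_v(p,z)^2\le\ln^2(\Theta+5)$. So $v$ contributes at most
$$\tfrac12\sum_{p,q\in\operatorname{supp}v}\Big(v(p)^2\varepsilon_v(p,x')^2+v(q)^2\varepsilon_v(q,y)^2\Big)\le2t_v\ln^2(\Theta+5).$$

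Compare the two bounds and sum over $Z$. Each nonzero entry is counted $k(k-1)$ times, and $\binom n{k-2}n'(n'-1)=k(k-1)N$. ∎

## 3 Our Construction

In this section we build a sparse orthonormal basis for the arrays whose sums along all axis-parallel lines vanish. Section 4 transfers it to $J(n,k)$.

From now on $k$ is fixed, $n$ is large, and $m=\lceil\log_2n\rceil$. We write $\lambda$ and $\mu$ for positive quantities with
$$\lambda\le(\log m)^{O(1)},\qquad\mu\le\exp\big(\sqrt{\log m}\,(\log\log m)^{O(1)}\big).$$
Their values may change between occurrences, and implied constants depend only on $k$. Put $R=2^{\lceil\sqrt{\log_2m}\rceil}$. For $b\le m^2$ the recursion $b\mapsto\lceil b/R\rceil$ has depth $O(\sqrt{\log m})$, so
$$f(1)\le\mu\quad\text{and}\quad f(b)\le\lambda f(\lceil b/R\rceil)+\mu\qquad\text{imply}\qquad f(b)\le\mu.\tag{1}$$

### 3.1 Sparse Sums of Squares

A *register* is a variable ranging over $\mathbb F_2^b$, with $b\le m^2$. Our matrices act on real functions of several registers, and a product of matrices acting on different registers is a tensor product.

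Let $E_x$ average over $x$ with the other registers held fixed, and let $L_x=I-E_x$. For an interval $B$ of bit positions of $x$, let $L_x[B]$ apply $E$ to the bits before $B$ and $L$ to the bits in $B$. Summing $L_x[B]$ over a partition into intervals gives $L_x$.

**Definition 3.1.** For a symmetric $q\times q$ matrix $A$, let $\operatorname{cost}(A)$ be the least number of nonzero entries in a matrix $F$ with $F^TF=A$, divided by $q$. It is infinite if $A$ is not positive semidefinite.

We use three rules.

**(a)** Cost is subadditive, submultiplicative under tensor products, and unchanged by positive scaling or by relabeling points. A block diagonal matrix with blocks of equal size costs at most the average cost of its blocks.

**(b)** Suppose $G$ is a positive semidefinite $d\times d$ matrix, and the square matrices $T_i$ have at most $r$ nonzero entries per row. Factoring $G$ gives
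$$\operatorname{cost}\Big(\sum_{i,j}G_{ij}T_i^TAT_j\Big)\le d^2r\operatorname{cost}(A).$$
This covers conjugation. It also bounds the cost of the difference between the two sides of the Cauchy–Schwarz inequalities
$$\pm(T_1^TAT_2+T_2^TAT_1)\preceq T_1^TAT_1+T_2^TAT_2,\qquad\Big(\sum T_i\Big)^{T}A\Big(\sum T_i\Big)\preceq d\sum T_i^TAT_i.$$

**(c)** The Haar projections $E_x,L_x[1],\dots,L_x[b]$ sum to $I$. Each has cost at most $1$, because its range has a basis with disjoint supports. In particular $\operatorname{cost}(L_x)\le b$.

**Definition 3.2.** We write $A\sqsubseteq A'$ *at scale $b$* if $\operatorname{cost}(A'-A)\le\mu b$. Unless stated otherwise, the scale is the parameter $b$ of the statement being proved.

Up to $\mu$ such relations can be added or chained. A relation can be conjugated by a matrix with at most $\mu$ nonzero entries per row, or tensored with a matrix of cost at most $\mu$. Any matrix of cost at most $\mu b$ can be added to its right side. Tensoring with another $L$ is not allowed, and this is the difficulty to be overcome.

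### 3.2 Replacing $L$ by a Sparse Laplacian

**Lemma 1.** *Let $x$ have $b$ bits. Every permutation matrix $s$ satisfies $(I-s)^T(I-s)\sqsubseteq4L_x$. There is a sum $\Delta_x=\sum_s(I-s)^T(I-s)$ over at most $\lambda$ permutations such that $\Delta_x\sqsubseteq\lambda L_x$ and $L_x\sqsubseteq\lambda\Delta_x$.*

*Proof.* The identity $4L-(I-s)^T(I-s)=(I+s)^TL(I+s)$ proves everything except the last relation.

Put $h=\lceil\log_2b\rceil+1$. Take the directed graph on $0,\dots,h$ with two arrows from each $i-1$ to $i$. List its paths of positive length as $p_1,p_2,\dots$, shortest first; there are at least $b$ of them. Their $\mathbb F_2$-span $\mathcal J$ is a nilpotent algebra under concatenation, where undefined concatenations are zero. Each $\mathcal J_j=\operatorname{span}\{p_i:i>j\}$ is an ideal.

Identify the values of $x$ with the group $G=1+\mathcal J/\mathcal J_b$, and group elements with their right-translation matrices. Let $s$ range over the $2h$ elements $1+p$ with $p$ an arrow. If a path $p$ ends where $q$ starts, then $1+pq=((1+p)(1+q))^2$. By repeatedly halving paths, each $g_j=1+p_j$ is a product of at most $4h^2$ of the elements $s$.

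The subgroup $G_j=1+\mathcal J_j/\mathcal J_b$ is normal of index $2^j$. Let $P_j$ project onto the functions that are constant on cosets of $G_j$ and have zero sum on cosets of $G_{j-1}$. Then $P_j$ has cost at most $1$, commutes with translations, and satisfies $g_jP_j=-P_j$. Also $\sum_{j\le b}P_j=L$.

Write $I-g_j$ as a telescoping sum of terms $s_1\cdots s_{t-1}(I-s_t)$. Cauchy–Schwarz gives
$$4P_j=(I-g_j)^TP_j(I-g_j)\sqsubseteq16h^4\sum_s(I-s)^TP_j(I-s),$$
with a difference of cost at most $\lambda$. Now sum over $j$. ∎

Since $\operatorname{cost}(\Delta_x)\le\lambda$, we have $\Delta_xE_y\sqsubseteq\Delta_x$. So averages can be dropped from $L$ as well:
$$L_xE_y\sqsubseteq\lambda L_x.\tag{2}$$
Define $\Delta_x[B]$ like $L_x[B]$, with $\Delta$ on the bits in $B$. For disjoint intervals $B_j$, Lemma 1 and rule (c) give
$$\sum_j\Delta_x[B_j]\sqsubseteq\lambda L_x\sqsubseteq\lambda\Delta_x.\tag{3}$$
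The left side may be formed in any labeling of the values of $x$ by bit strings, because $L_x$ does not depend on the labeling. Applying (3) one factor at a time gives, for a bounded number of registers,
$$\sum_{j\le R}\prod_i\Delta_{x_i}[B_{ij}]\sqsubseteq\lambda\prod_i\Delta_{x_i},\tag{4}$$
provided the intervals $B_{ij}$ are disjoint for one value of $i$, which is treated last. In (2)–(4) the scale is the total number of bits.

**Lemma 2.** *Let $x$ have $b$ bits and let $1/\mu\le\varepsilon\le1/2$. There is an average $\rho$ of at most $\mu$ permutation matrices with $\rho^TL_x\rho\sqsubseteq\varepsilon L_x$.*

*Proof.* Start with the average $\rho$ of $(I+s)/2$ over the $2h$ permutations of Lemma 1. By Cauchy–Schwarz,
$$\rho^TL\rho\sqsubseteq L-\Delta/(8h)\sqsubseteq(1-\gamma)^2L$$
for some $\gamma\ge1/\lambda$. Put $\eta=\min(\gamma,\varepsilon)/10$.

Suppose that $\rho=\frac1d\sum_{i\le d}s_i$ and that $\beta^2L-\rho^TL\rho$ has cost $t$. We apply derandomized squaring [10]. There is an explicit regular multigraph on $d$ vertices, of degree $\eta^{-O(1)}$, whose normalized adjacency matrix $\Omega$ satisfies $\|\Omega-E\|\le\eta$, where $E$ has all entries $1/d$. One takes a power of a constant-degree expander [2]. Define
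$$\rho'=\frac1d\sum_{i,j}\Omega_{ij}s_is_j=\rho^2+\theta,\qquad\theta=\frac1d\sum_is_i\sum_j(\Omega-E)_{ij}s_j.$$
By rule (b), both differences in
$$\theta^TL\theta\preceq\frac1d\sum_{j,j'}\big((\Omega-E)^2\big)_{jj'}s_j^TLs_{j'}\preceq\eta^2L$$
have cost $d^{O(1)}b$. Also $\beta^4L-(\rho^2)^TL\rho^2$ has cost at most $(d+1)t$. Weighted Cauchy–Schwarz now shows that $(\beta^2+\eta)^2L-\rho'^TL\rho'$ has cost at most $(d+1)t+d^{O(1)}b$.

The map $\beta\mapsto\beta^2+\eta$ multiplies $1-\beta$ by at least $1.4$ while $\beta\ge1/2$. After that it sends $\beta$ to at most $\max(1.5\beta^2,3\eta)$. So $\beta\le\varepsilon$ after $O(\log\log m)$ steps. At that point $d\le\mu$ and the cost is at most $\mu b$. ∎

The next lemma lets us tolerate large errors, as long as they are dominated by a product of sparse Laplacians.

**Lemma 3.** *Let $x_1,\dots,x_r$, with $r\le k$, have at most $m$ bits each. Suppose that for some $\Lambda\le\mu$ and every nonempty $\mathcal I\subseteq[r]$,*
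$$-\prod_{i\in\mathcal I}L_{x_i}\sqsubseteq\Lambda\prod_{i\in\mathcal I}\Delta_{x_i}\quad\text{at scale }m.$$
*Then $\operatorname{cost}(L_{x_1}\cdots L_{x_r})\le\mu m$.*

*Proof.* Take $\rho_i$ from Lemma 2. The matrix $K_i=I-\rho_i^T\rho_i$ has cost at most $\mu$ by rule (b), and $L_{x_i}=K_i+\rho_i^TL_{x_i}\rho_i$. Lemma 2 therefore gives $\rho_i^TL_{x_i}\rho_i\sqsubseteq2\varepsilon K_i$, and so $\rho_i^T\Delta_{x_i}\rho_i\sqsubseteq\lambda\varepsilon K_i$.

Expand $\prod_i(K_i+\rho_i^TL_{x_i}\rho_i)$. To each term other than $\prod K_i$, apply the hypothesis conjugated by the relevant $\rho_i$. All factors then have cost at most $\mu$, so we may replace the factors $\rho_i^T\Delta_{x_i}\rho_i$ one at a time. If $\lambda\varepsilon\le1$, this gives
$$(1-2^r\Lambda\lambda\varepsilon)\prod_iK_i\sqsubseteq\prod_iL_{x_i}.$$
Choose $\varepsilon\ge1/\mu$ so that the coefficient is positive. ∎

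**Lemma 4.** *Let all the registers below have $b$ bits.*

1. *If $r\le\max(k,2)$ and $D$ projects onto the mean-zero functions of $x_1+\dots+x_r$, then $D\sqsubseteq\mu\prod_i\Delta_{x_i}$.*
2. *$L_uE_z\sqsubseteq\mu\sum_{j\le b}L_u[j]\,E_{(z_1,\dots,z_j)}$.*

*Proof.* For $b=1$ we have $D=\prod L_{x_i}$, and both claims are immediate. Otherwise cut the bit positions into at most $R$ intervals $B$ of length at most $\lceil b/R\rceil$.

For part 1, $D$ is a sum with one term for each $B$. That term averages all earlier bits, applies the smaller $D$ on $B$, and projects onto functions of the sum on the later bits. The last projection is an average after a linear change of coordinates. Apply induction on $B$, drop this average, and use (4).

For part 2, write $L_uE_z=\sum_BL_u[B]E_z$. In each term use (2) to drop the average over the bits of $z$ after $B$, and then apply induction on $B$.

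In both parts the multiplier and the cost per bit obey (1). ∎

### 3.3 Collapsing a Twisted Product

We now find a product of two $L$'s that can be handled at the price of one. The idea is to take many copies of the product, twist each differently, and move all of them onto the same points, where their sum simplifies.

Let $b$ be even, let $u=(u_1,u_2)$ have $b/2+b/2$ bits, and put $\Pi=L_{u_1}L_{u_2}$. The copies are indexed by a *color* $w=(\xi,\xi')$ of $b+4b$ bits. Let $z=(g,g')$ have $b+5b$ bits. Identify $\mathbb F_2^b$ with a field and define the bilinear map
$$w*z=\xi g+\Big(\sum_{t=1}^{4b}\xi'_t\,g'_{i+t}\Big)_{i=1}^b .$$
For a matrix $X$ acting on $u$, define $X^{(w)}$ on $(z,u)$ as follows: in the coordinates $(z,\ell)$ with $\ell=u+w*z$, it averages over $z$ and applies $X$ to $\ell$. We write $e_w$ for the unit vector of a color, and $\langle v\rangle=vv^T$.

**Lemma 5.**

1. $\operatorname{cost}\big(\sum_w\Pi^{(w)}\big)\le2^{4b}b^2$.
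2. $\sum_w\langle e_w-e_0\rangle\otimes L_u^{(w)}\sqsubseteq\mu L_w$.

*Proof.* The range of $\Pi^{(w)}$ is spanned by the characters $(-1)^{\alpha\cdot(u+w*z)}$ with both halves of $\alpha$ nonzero. For $\alpha\ne0$, the frequency of this character in $g$ runs once through $\mathbb F_2^b$ as $\xi$ varies, because a field has no zero divisors. Summing over $\xi$ therefore replaces $E_g$ by the identity. What remains is a sum over $\xi'$ of $2^{4b}$ matrices of cost at most $b^2$. This proves part 1.

For part 2, let $\pi$ be a prefix of a color, of length $b+t$ with $0\le t\le4b$. In the coordinates of any color extending $\pi$, define
$$Q_\pi=\sum_{j\le b}L_\ell[j]\,E_g\,E_{(g'_1,\dots,g'_{j+t})}.$$
The $j$-th term selects the characters in which $j$ is the first nonzero position of $\alpha$, the frequency in $g$ is the one determined by $\xi$ and $\alpha$, and the frequency in $g'_s$ is $\sum_i\alpha_i\xi'_{s-i}$ for every $s\le j+t$.

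These conditions involve only $\pi$, so $Q_\pi$ is well defined. For $t\ge1$, the bit $\xi'_t$ appears only in the last condition, where it has coefficient $1$. Hence $Q_\pi=Q_{\pi0}+Q_{\pi1}$ whenever $t<4b$. For the empty prefix put
$$Q_\emptyset=\sum_\xi Q_\xi=\sum_jL_u[j]E_{(g'_1,\dots,g'_j)}.$$
Each $Q_\pi$ is a sum of Haar projections for an order that interleaves the bits of $g'$ and $\ell$. So $Q_\pi$ and $I-Q_\pi$ have cost $O(b)$. By Lemma 4(2), $L_u^{(w)}\sqsubseteq\mu Q_w$, and it suffices to treat $\sum_w\langle e_w-e_0\rangle\otimes Q_w$.

Choose $0=t_0<\dots<t_{s-1}=4b<t_s=5b$ with $t_{i+1}-t_i\le\max(1,t_i/4)$ and $s\le\lambda$. Join each $w$ to $0$ by setting its last $t_1,t_2,\dots$ bits to zero in turn. Write $e_\pi$ for the unit vector of the color $\pi0\cdots0$. Apply Cauchy–Schwarz along each path, at total cost $\lambda b$, and collect colors with the same prefix. We obtain $s$ times the sum over $i<s$ of
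$$\sum_\tau\sum_\pi\langle e_\pi-e_\tau\rangle\otimes Q_\pi .$$
Here $\tau$ has length $5b-t_{i+1}$, and $\pi$ runs through its $h=2^{t_{i+1}-t_i}$ extensions of length $5b-t_i$.

Let $K_\tau$ project onto the zero-sum vectors supported on these $h$ colors. Then
$$2K_\tau\otimes I-\sum_\pi\langle e_\pi-e_\tau\rangle\otimes Q_\pi=\sum_\pi\big(2K_\tau-\langle e_\pi-e_\tau\rangle\big)\otimes Q_\pi+2K_\tau\otimes(I-Q_\tau).$$
Each color matrix on the right has a factor made of Haar vectors, with at most $h\log_2h$ entries. Summed over $\tau$, the right side therefore costs $O(2^{-t_i}h^2b)=O(b)$.

Finally, let $w'$ be the bits set to zero at this stage. Then $\sum_\tau K_\tau$ is $L_{w'}$ restricted to the colors whose last $t_i$ bits vanish. So $\sum_\tau K_\tau\sqsubseteq L_{w'}\sqsubseteq L_w$. ∎

To handle the cross terms created by moving the copies, we use swaps. Given pairs of registers $(u_i,o_i)$, with $u_i$ and $o_i$ of equal length, let $S_i$ exchange $u_i$ and $o_i$. Put
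$$T_0=\prod_i(I-S_i),\qquad T_l=S_l\prod_{i<l}(I-S_i)\quad(l\ge1).$$
Then
$$\sum_{l\ge0}T_l=I,\qquad T_0^TT_0=\prod_i(I-S_i)^2,\qquad T_l^TL_{u_l}T_l=L_{o_l}\prod_{i<l}(I-S_i)^2.\tag{5}$$

**Lemma 6.** *Let $o=(o_1,o_2)$ have $b/2+b/2$ bits, and let $Y=\sum_w\langle e_w\rangle\otimes\Pi^{(w)}E_o$. Then*
$$-Y\sqsubseteq\mu\big(L_{(w,o)}+\Delta_{u_1}\Delta_{u_2}\big).$$

*Proof.* Define
$$(Af)(w,o,z,u)=f(w,o,z,u+w*z),\qquad(A_0f)(w,o,z,u)=f(0,o,z,u+w*z).$$
Put $\Gamma=A-A_0$ and $\hat X=E_oE_zX$. Then
$$Y=A^T\hat\Pi A=A_0^T\hat\Pi A_0-\Gamma^T\hat\Pi\Gamma+\big(\Gamma^T\hat\Pi A+A^T\hat\Pi\Gamma\big).$$

The first term is $\langle e_0\rangle\otimes\sum_w\Pi^{(w)}E_o$. It occupies one color out of $2^{5b}$, so by Lemma 5(1) it costs at most $2^{-b}b^2\le2$.

Let $Q$ be any of $\Pi$, $L_{u_1}$, $L_{u_2}$, $L_{u_1}E_{u_2}$, $E_{u_1}L_{u_2}$. Then $L_u-Q$ has cost at most $b$, so Lemma 5(2) gives
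$$\Gamma^T\hat Q\Gamma\sqsubseteq\Gamma^T\hat L_u\Gamma\sqsubseteq\mu L_wE_o\sqsubseteq\mu L_{(w,o)}.\tag{6}$$
This handles the second term.

In the third term, write $\hat\Pi A=\sum_l\hat\Pi T_lA$. Expand $\Pi=L_{u_1}-L_{u_1}E_{u_2}$ for $l=0,1$, and $\Pi=L_{u_2}-E_{u_1}L_{u_2}$ for $l=2$. Each resulting projection $Q$ has cost at most $b$. By Cauchy–Schwarz and (6), it remains to bound $A^TT_l^T\hat QT_lA$.

For $l=1,2$ we have $\hat Q\sqsubseteq\lambda L_{u_l}$ by (2). By (5) and the identity $4I-(I-S_1)^2=(I+S_1)^2$, this gives $T_l^T\hat QT_l\sqsubseteq\lambda L_{o_l}$. The permutation $A$ commutes with $L_{o_l}$, and $L_{o_l}\sqsubseteq L_{(w,o)}$.

For $l=0$ use $\hat Q\sqsubseteq I$. For fixed $(w,z)$, the matrix $A^TT_0^TT_0A$ equals $(I-s_1)^2(I-s_2)^2$, where $s_i$ is an involution of $(u_i,o_i)$. By Lemma 1,
$$(I-s_i)^2\sqsubseteq4(L_{o_i}+E_{o_i}L_{u_i})\sqsubseteq\lambda(\Delta_{o_i}+\Delta_{u_i}).$$
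Replace the two factors in turn and multiply out. Since $\Delta\sqsubseteq\lambda I$, every term other than $\Delta_{u_1}\Delta_{u_2}$ is $\sqsubseteq\lambda L_{(w,o)}$. ∎

### 3.4 Removing the Twist

**Lemma 7.** *Let $b\le m$ be a power of $R$, and let $x,y$ have $b$ bits. There is a register $c$ of at most $\mu b$ bits such that*
$$-E_cL_xL_y\sqsubseteq\mu(L_c+\Delta_x\Delta_y).$$

*Proof.* For $b=1$ the matrix $L_xL_y$ has cost $1$. Otherwise put $a=b/R$, and cut the bit positions into intervals $B_1,\dots,B_R$ of length $a$. We use Lemma 6 with $2a$ in place of $b$, so that its register $z$ has $12a$ bits. Accordingly, write
$$x=(z,x_{13},\dots,x_R),\qquad y=(z',y_{13},\dots,y_R).$$

Take $c=(W,c^\circ)$. Here $W$ consists of colors $w_i,w'_j$ for $13\le i,j\le R$. The register $c^\circ$ consists of $o$ and, for each pair with $\min(i,j)\le12$, a register $c_{ij}$ supplied by induction. There are at most $24R$ such pairs, so (1) applied to the length of $c$ divided by $b$ shows that $c$ has at most $\mu b$ bits.

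We have $-E_cL_xL_y=L_WE_{c^\circ}L_xL_y-E_{c^\circ}L_xL_y$. In the first term expand $L_xL_y=I-E_x-E_y+E_xE_y$. By (2), that term is $\sqsubseteq\lambda L_c$.

For the second term, let $*_1$ and $*_2$ denote the two halves of $*$. For each value of $W$, relabel $x$ as $\tilde x=(z,\ell)$ and $y$ as $\tilde y=(z',\ell')$, where
$$\ell_i=x_i+w_i*_1z,\qquad\ell'_j=y_j+w'_j*_2z'.$$
Relabeling does not change $L_x$ or $L_y$, so $L_xL_y=\sum_{i,j}L_{\tilde x}[B_i]L_{\tilde y}[B_j]$.

*Terms with $\min(i,j)\le12$.* Apply induction with $c_{ij}$, tensored with the averages over the rest of $c^\circ$ and over the earlier bits. Let $\Lambda(a)$ be the inductive multiplier. By (2), the resulting terms containing $L_{c_{ij}}$ can be replaced by $\lambda L_{c^\circ}[c_{ij}]$, and these sum to $\sqsubseteq\lambda L_c$. After dropping averages over $c^\circ$, the other terms are $\Delta_{\tilde x}[B_i]\Delta_{\tilde y}[B_j]$. They form $24$ families to which (4) applies. The total multiplier is $\lambda\Lambda(a)$.

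*Terms with $i,j>12$.* They sum to $E_zE_{z'}L_\ell L_{\ell'}$. Put $\zeta=z+z'$. Then $E_zE_{z'}=D^+-D$, where $D^+$ projects onto all functions of $\zeta$ and $D$ onto those of mean zero. Expanding $L_\ell L_{\ell'}$ as before, and using (2), Lemma 4(1) and (3), we get
$$E_{c^\circ}DL_\ell L_{\ell'}\sqsubseteq\lambda D\sqsubseteq\mu\Delta_z\Delta_{z'}\sqsubseteq\mu\Delta_x\Delta_y.$$

It remains to treat $-E_{c^\circ}D^+L_\ell[B_i]L_{\ell'}[B_j]$ for each $i,j>12$. Use the coordinates
$$w=w_i,\quad\delta=w_i+w'_j,\quad z,\quad\zeta,\quad u_1=x_i,\quad u_2=y_j+\delta*_2z',$$
together with the other parts of $c$, $\ell$ and $\ell'$. By bilinearity,
$$(\ell_i,\ell'_j)=(u_1,u_2)+w*z+(0,\,w*_2\zeta).$$
For fixed $w$ and $\zeta$ the last summand is a translation, which does not affect $\Pi$. So our term is $-Y$ tensored with averages and identities, and Lemma 6 applies.

Changing $(w,o)$ with the other new coordinates fixed leaves $x$ and $y$ unchanged, so $L_{(w,o)}\sqsubseteq L_c$. For each value of $c$, the registers $u_1$ and $u_2$ are parts of relabelings of $x$ and $y$. Hence $\Delta_{u_1}\Delta_{u_2}\sqsubseteq\lambda\Delta_x\Delta_y$ by (3). The extra averages are dropped by (2).

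There are at most $R^2\le\mu$ pairs $(i,j)$. The multiplier and the cost therefore satisfy
$$\Lambda(b)\le\lambda\Lambda(a)+\mu,\qquad t(b)\le24R\,t(a)+\mu b.$$
Apply (1) to $\Lambda(b)$ and to $t(b)/b$. ∎

Tensoring with a further average shows that $c$ may be lengthened to any length up to $\mu b$.

### 3.5 Any Number of Factors

**Theorem 3.** *Let $r\le k$, and let $x_1,\dots,x_r$ have at most $m$ bits each. Then $\operatorname{cost}(L_{x_1}\cdots L_{x_r})\le\mu m$.*

*Proof.* Fix an integer $\sigma$ with $k\le\sigma\le\mu$ such that $\sigma b$ bits suffice for $c$ in Lemma 7. Cut each register into intervals from left to right. After $p$ bits, the next length is the largest power of $R$ that fits and is at most $\max(1,p/\sigma)$. This gives $O(\sigma R\log m)\le\mu$ intervals. An interval of length $a>1$ is preceded by at least $\sigma a$ bits.

By Lemma 3, it suffices to prove, for each number of factors and each choice of intervals, that
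$$-\prod_iL_{x_i}[B_i]\sqsubseteq\mu\prod_i\Delta_{x_i}\quad\text{at scale }m.\tag{7}$$
A factor with $|B_i|=1$ has cost $1$ and is $\sqsubseteq\lambda\Delta_{x_i}$, so it can be tensored in at the end. We may thus assume that the lengths satisfy $1<a_1\le\dots\le a_r$. The case $r\le1$ is rule (c).

*Two factors.* Cut $B_2$ into pieces of length $a=a_1$. Let $u$ be the bits in $B_1$ and $u'$ the bits in one piece. Let $f$ and $f'$ be the $\sigma a$ bits immediately before them, and put $c=f+f'$. Let $D^+$ and $D$ project onto all functions of $c$ and onto those of mean zero. Lemma 7, tensored with the average over $f$ at fixed $c$, and then Lemma 4(1) give
$$-E_fE_{f'}L_uL_{u'}\sqsubseteq\mu(D+D^+\Delta_u\Delta_{u'})\sqsubseteq\mu\Delta_{(f,u)}\Delta_{(f',u')}\quad\text{at scale }a.$$
Tensor with the averages over earlier bits and sum over the at most $m/a$ pieces, at total cost $\mu m$. The intervals $(f',u')$ split into $\sigma+1$ families of disjoint intervals, so (3) gives (7). By Lemma 3, the theorem holds for $r=2$.

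*Three or more factors.* Let $u_j$ be the bits in $B_j$. Among the bits of $x_j$ before $B_j$, reserve disjoint registers $f_{ij}$ of length $a_i$ for all $i\le j$. Replace the coordinate $f_{ii}$ by
$$o_i=f_{ii}+f_{i,i+1}+\dots+f_{ir}.$$
The product in (7) is now $\Psi=E'E_o\prod_iL_{u_i}$, where $E'$ averages the remaining earlier bits.

By (5), $\Psi=\sum_{l,l'}T_l^T\Psi T_{l'}$. Put $L_{u_0}=I$. In the $(l,l')$ term, expand $L_{u_i}=I-E_{u_i}$ for all $i\notin\{l,l'\}$. This writes the middle factor as a signed sum of projections $Q$, each equal to $L_{u_l}L_{u_{l'}}$ times averages.

By the two-factor case, $Q$ has cost at most $\mu m$. So does $E'L_{u_l}-Q$, because it telescopes into $O(k)$ products with at most two factors $L$ each. The same holds for $l'$. Cauchy–Schwarz and (5) now give
$$-\Psi\sqsubseteq\lambda E'\Big(\prod_i(I-S_i)^2+\sum_{l\ge1}L_{o_l}\prod_{i<l}(I-S_i)^2\Big).$$

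In the $l$-th summand, $L_{o_l}$ together with the averages over $f_{lj}$, $j>l$, is the projection $D$ for $f_{ll},\dots,f_{lr}$. Replace it by $\mu\prod_{j\ge l}\Delta_{f_{lj}}$, using Lemma 4(1).

All factors in all terms now have cost at most $\mu$, so the remaining averages can be dropped. For fixed $f_{ij}$, $j>i$, the map $S_i$ permutes the values of $(f_{ii},u_i)$. Hence Lemma 1 replaces $(I-S_i)^2$ by $\lambda\Delta_{(f_{ii},u_i)}$. Each term is then a product of one $\Delta$ on a part of each $x_i$, and (3) gives (7). ∎

### 3.6 From Sums of Squares to Orthonormal Bases

We charge one unit for an exact real arithmetic operation, a square root, or an operation on $O(\log n)$-bit indices.

**Lemma 8.** *In the setting of Theorem 3, let $M$ be the number of values of $(x_1,\dots,x_r)$. The range of $L_{x_1}\cdots L_{x_r}$ has an orthonormal basis of size at most $\mu mM$, which can be listed in $\mu mM$ operations.*

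*Proof.* We first recall Naimark's dilation. Suppose that $F^TF$ projects onto $V$ and that $F$ has rows $F_1,\dots,F_h$. Then $I-FF^T$ is a projection, so it equals $GG^T$ for a matrix $G$ with $h-\dim V$ columns. Take that many orthonormal *spare vectors* $a_j\perp V$. The $h$ vectors $F_i+\sum_jG_{ij}a_j$ are orthonormal, so they form a basis of $V\oplus\operatorname{span}(a_j)$.

On $q>m$ points, Theorem 3 gives a factor $F$ with at most $\mu mq\le q^3$ entries, and hence at most $q^3$ nonzero rows. Its proof uses only explicit permutations and polynomially many products and Cholesky factorizations of matrices of polynomial size. So there is a constant $C\ge10$ such that $F$ and $G$ can be found in $q^C$ operations.

Cut each register into $O(\log m)$ intervals, where the interval after $p$ bits has length $\max(1,\lfloor p/(Ck)\rfloor)$ and the last one is truncated. Our space is the orthogonal sum of the ranges of at most $\lambda$ products $\prod L_{x_i}[B_i]$.

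If all the intervals in a product have length at most $\log_2m$, use products of Haar vectors, of total size at most $\lambda M$. In particular, the product of the first bits supplies $M/2^r$ vectors with $2^r$ entries each. These will serve as spare vectors.

For any other product, let $q=\prod2^{|B_i|}$, and let $\omega$ be the number of values of all the earlier bits. Then $q>m$ and $\omega\ge q^C$. The range is an orthogonal sum of $M/(q\omega)$ copies of the zero-sum space on $q$ points, in which every point has been repeated $\omega$ times.

Compute $F$ and $G$ once, and dilate every copy using its own spare vectors. The rows of $F$ contribute at most $\mu mM$ entries in total. The matrices $G$ contribute at most $2^kq^6M/(q\omega)\le M$. Over all products we need at most $\lambda M/m^8\le M/2^r$ spare vectors, so there are enough. The spare vectors that were used are removed from the list. ∎

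## 4 Computational Complexity

### 4.1 Size and Runtime of the Eigenbasis

**Theorem 4.** *Fix $k\ge1$. For large $n$, the graph $J(n,k)$ has a real orthogonal eigenbasis of size at most*
$$N\log n\cdot\exp\!\Big(\sqrt{\log\log n}\,(\log\log\log n)^{O(1)}\Big).$$
*Its nonzero entries can be listed within the same bound on the number of operations, in the model of Section 3.6. Implied constants depend on $k$.*

*Proof.* Let $X=X_1\sqcup X_2$. By the Clebsch–Gordan rule, $H_d(X)$ is an orthogonal sum of copies of $H_a(X_1)\otimes H_b(X_2)$ with $a+b\le d$, each pair $(a,b)$ occurring at most once. By the facts in Section 2 and Schur's lemma, each embedding is a multiple of an isometry and has the form
$$\sum_jc_j\,U_{a,j}\otimes U_{b,d-j}.$$
The zero-sum condition determines the at most $k+1$ coefficients, up to scale, by a two-term recurrence. The embedding multiplies support sizes by at most $|X|^{d-a-b}$.

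Apply this rule recursively to every factor, taking $|X_1|$ to be the largest power of two less than $|X|$. Stop at $H_0$, and at $H_1(X)$ when $|X|$ is a power of two. This writes $H_d(X)$ as an orthogonal sum of images of spaces covered by Lemma 8, where an empty product is a single vector.

Give a summand the weight $sM$, where $M$ is its number of points and $s$ is the product of the support multipliers used to embed it. Let $W_d(X)$ be the total weight. We claim that $W_d(X)=O(|X|^d)$. By induction on $d$, each split satisfies
$$W_d(X)\le W_d(X_1)+W_d(X_2)+O(|X|^d).$$
If $|X|$ is a power of two, the claim is immediate for $d=1$. For $d\ge2$ it follows from the recurrence, because $2\cdot2^{-d}<1$. For other sizes it then follows because $|X_1|$ is a power of two and $|X_2|\le|X|/2$.

Lemma 8 now gives an orthogonal basis of $H_d([n])$ of size $O(\mu mn^d)$. The map $U_{d,k}$ carries it to an orthogonal basis of $M_d$, and multiplies the size by at most $n^{k-d}$. Summing over $d$ gives $O(\mu mn^k)=O(\mu mN)$.

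There are $O(n^k)$ summands, and the recursion has depth $O(m)$. Each vector passes through $O(k)$ maps that are not plain inclusions, and each is applied in time proportional to the support bound used above. So the running time is also $O(\mu mN)$. ∎

Every nonzero entry must be printed, so Theorems 1 and 4 give the following.

**Corollary 1.** *For fixed $k\ge1$, the least size of a real orthogonal eigenbasis of $J(n,k)$ is $N(\log n)^{1+o(1)}$. So is the least number of operations needed to list one in the model of Section 3.6.*

### 4.2 Comparison with Other Constructions

If products of Haar vectors replace Lemma 8, the proof of Theorem 4 gives size $O(N\log^kn)$. The improvement to exponent $1+o(1)$ rests on Lemma 6, where the points of color $0$ lie in the supports of very many vectors. Theorem 2 shows that some concentration of this kind is unavoidable.

**Corollary 2.** *For fixed $k\ge2$, every real orthogonal eigenbasis of $J(n,k)$ of size $N(\log n)^{1+o(1)}$ has a vertex of load at least $\exp\big((\log n)^{1/2-o(1)}\big)$.*

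*Proof.* If $\Theta$ is the largest load, Theorem 2 gives $(\log n/\log\Theta)^2\le(\log n)^{1+o(1)}$. ∎

The algorithm of [1] keeps two advantages: its bound is uniform in $k$, and its vectors have integer entries. Our upper bound is asymptotic for fixed $k$, has large constants, and uses square roots. For $k\ge2$ we do not know whether the remaining factor $(\log n)^{o(1)}$ can be removed.
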